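# Consistency of Data Assimilation in Operator Algebras: A Proof in One Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main result of Freeman, Giannakis, Mintz, Ourmazd, and Slawinska, the asymptotic consistency of their positivity-preserving, data-driven filter. A Gram–Schmidt construction places all empirical Hilbert spaces inside the $L^2$ space of the invariant measure. Convergence of forecasts, posterior states, and forecast distributions then follows from elementary rules for strong operator limits. The same construction proves the uniform convergence of kernel eigenfunctions, which the original argument imports from Banach space perturbation theory. The proof covers any finite number of assimilation cycles. It also shows that the basis dimension and the sample size may grow together at any relative rate.

## 1. Introduction

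A sequential filter tracks a partially observed dynamical system by transporting a probability density with the flow and conditioning it on observations. In quantum mechanical data assimilation (QMDA), as formulated by Freeman et al. [1], the density is replaced by a density operator on $H=L^2(X,\mu)$, where $\mu$ is the invariant measure. A computable filter is obtained by compressing all operators to the span of $L$ eigenvectors of a kernel matrix built from $N$ samples.

The main result of [1] is that this filter preserves positivity and converges to the exact filter as $N\to\infty$ and then $L\to\infty$. It is stated in Section 2 of that paper and established through a series of results in its Appendix B. We collect those conclusions in Theorem 2.1.

The obstacle to a direct proof is that each sample size has its own Hilbert space $\hat H_N$. In this paper we remove that obstacle at the outset, by choosing copies of the $\hat H_N$ inside $H$ in which sampled continuous functions converge. The limits in $N$ and in $L$ then become instances of one argument.

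### 1.1. Previous work

QMDA originates with Giannakis [2]. The proof in [1] compares operators on $\hat H_N$ and $H$ through auxiliary operators on $C(X)$, one matrix element at a time, and treats the limit in $L$ separately. The same method is used in [3]; see [4, 5] for recent accounts of QMDA.

That proof rests on uniform convergence of kernel eigenfunctions. This is obtained by the techniques of von Luxburg, Belkin, and Bousquet [6], which depend on the theory of compact convergence in Banach spaces [7]. Two simpler approaches to kernel spectra are known. Rosasco, Belkin, and De Vito [8] work in a reproducing kernel Hilbert space, which calls for more structure than the continuous, symmetric, data-dependent kernels of [1] possess. Junge, Matthes, and Schmitzer [9] use optimal transport plans to move empirical kernel operators to $L^2(\mu)$, where they converge in norm; see also [10]. Their work is the closest to ours, and the idea of comparing such operators in $L^2(\mu)$ is not new here.

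Convergence of varying Hilbert spaces goes back to Stummel [11] and Kuwae and Shioya [12]. Lemma B.1 is a concrete case of a principle known in that literature, that such limits can be realized in one space; cf. Kolesnikov [13]. The facts in Lemma B.3 are classical; see Grümm [14] and [15, §VIII.7]. We prove both lemmas.

### 1.2. Contributions

1. *One argument for all limits.* Consistency is reduced to strong convergence of the truncating projections. No separate estimates of matrix elements are needed.

2. *No imported approximation theory.* Both spectral theorems quoted in [1] are proved here, as Lemma B.3(d) and Theorem B.4. We use no compact convergence, resolvents, reproducing kernels, or transport plans. Beyond basic integration and Hilbert space theory, the tools are the ergodic theorem, the Stone–Weierstrass theorem, the spectral theorem, and the min–max principle.

3. *A joint limit.* The filter converges whenever $L\to\infty$ with $L\le N$. This needs neither spectral gaps nor convergence of eigenvectors, and follows from the single inequality (B.2). We are not aware of an earlier statement of this result for QMDA.

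## 2. Embedding data-driven assimilation in a fixed Hilbert space

Let $\Phi^t$ be a flow on $X$ preserving a probability measure $\mu$. The standing hypotheses, which are those of [1], are listed in Appendix A. On $H=L^2(X,\mu)$ we have the unitary Koopman operators $U^tg=g\circ\Phi^t$ and the multiplication operators $(\pi f)g=fg$, $f\in L^\infty(X,\mu)$. Inner products are linear in the second argument, and $\|\cdot\|_1$ is the trace norm.

### 2.1. Forecast and analysis

The state of the filter is a density operator $\rho$, that is, a positive operator of unit trace. Each step conjugates $\rho$ by an operator and normalizes the trace.

- A *forecast step* of length $t$ uses the operator $U^{-t}$.
- An *analysis step* for an observation $y$ uses $\sqrt{\pi e}=\pi\sqrt e$. Here $e=\psi(y,h(\cdot))$ is the likelihood given by an observation map $h:X\to Y$ and a kernel $\psi:Y\times Y\to[0,1]$.

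A *run* is a finite, possibly empty, sequence of steps. If $W$ is the product of their operators, with later steps on the left, the final state is

$$
\rho^W=\frac{W\rho W^*}{\operatorname{tr}(W\rho W^*)}. \tag{2.1}
$$

This contains the Bayesian filter. For a probability density $p$ we have $U^{-t}\sqrt p=\sqrt{p\circ\Phi^{-t}}$ and $(\pi\sqrt e)\sqrt p=\sqrt{ep}$. Hence, if $\rho=\langle\sqrt p,\cdot\rangle\sqrt p$ and $p^W$ is the classical filtering density after the same steps, then

$$
\operatorname{tr}(\rho^W\pi f)=\int_X f\,p^W\,d\mu. \tag{2.2}
$$

### 2.2. Positivity-preserving discretization

Let $\Pi_L$ project onto the span $H_L$ of orthonormal vectors $\phi_0,\dots,\phi_{L-1}$. Set

$$
A_L=\Pi_LA\Pi_L,\qquad \rho_L=\frac{\Pi_L\rho\Pi_L}{\operatorname{tr}(\Pi_L\rho\Pi_L)}. \tag{2.3}
$$

A forecast step now uses $(U^{-t})_L$. An analysis step uses either $\sqrt{(\pi e)_L}$ or $(\pi\sqrt e)_L$; both versions occur in [1], and we allow both. This defines $W_L$ and, by (2.1), $\rho_L^W$.

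For any contraction $V$, the map $A\mapsto VAV^*$ is completely positive, because its amplification to $n\times n$ matrices is conjugation by $V\otimes I_n$. Also, $\operatorname{tr}(V^*\rho V)\le\operatorname{tr}\rho$. Taking $V=\Pi_L$ shows that compression preserves positivity. Taking $V=(U^t)_L$ shows that the compressed dynamics is a quantum operation. The same reasoning applies to the data-driven scheme below.

### 2.3. Data-driven approximation

Let $x_n=\Phi^{n\Delta t}(x_0)$, $\mu_N=N^{-1}\sum_{n<N}\delta_{x_n}$, and $\hat H_N=L^2(X,\mu_N)$. Write $\iota:C(X)\to H$ and $\iota_N:C(X)\to\hat H_N$ for the natural maps, which are contractions.

Given real, continuous, symmetric kernels $k_N$ converging uniformly to $k$, define

$$
Gv=\int_Xk(\cdot,x)v(x)\,d\mu(x),\qquad G_Nv=\int_Xk_N(\cdot,x)v(x)\,d\mu_N(x).
$$

These maps take values in $C(X)$. The operators $K=\iota G$ and $K_N=\iota_NG_N$ are compact and self-adjoint. List their nonzero eigenvalues as $\lambda_l$ and $\lambda_{l,N}$, $l\ge0$, by decreasing modulus and with multiplicity, padding finite lists with zeros.

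In the data-driven setting the $\phi_l$ are real orthonormal eigenvectors of $K$ with eigenvalues $\lambda_l$. If $\lambda_l\ne0$, then $\phi_l$ has the continuous representative $\varphi_l=G\phi_l/\lambda_l$. Likewise, $v\in\operatorname{ran}K_N$ has the continuous representative $G_NK_N^{-1}v$, with the inverse taken on $\operatorname{ran}K_N$.

Let $\Pi_{L,N}$ project onto the span $H_{L,N}$ of orthonormal vectors $\phi_{0,N},\dots,\phi_{L-1,N}\in\hat H_N$. We consider two choices of these vectors.

- A *leading basis* consists of eigenvectors of $K_N$ for $\lambda_{0,N},\dots,\lambda_{L-1,N}$.
- An *aligned basis* has continuous representatives converging uniformly to $\varphi_0,\dots,\varphi_{L-1}$ as $N\to\infty$.

Alignment is the standing convention of [1, §B.1]. Theorem B.4 shows that aligned bases exist whenever $\lambda_{L-1}\ne0$. If $|\lambda_{L-1}|>|\lambda_L|$, the aligned basis constructed there spans the same space as a leading basis for large $N$, and so defines the same filter.

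The operator $U^{q\Delta t}$, $q\in\mathbb Z$, is replaced by the cyclic shift $(\hat U_N^qv)(x_n)=v(x_{(n+q)\bmod N})$. Multiplication operators are replaced by multiplication by sampled values, with $\psi$ replaced by a data-dependent kernel $\psi_N$. More generally, Appendix A defines *admissible* operators $A$ and states $\rho$, with empirical versions $\hat A_N$ and $\hat\sigma_N$. Compressing these by $\Pi_{L,N}$ as in Section 2.2 gives $A_{L,N}$, $\rho_{L,N}$, $W_{L,N}$, and $\rho^W_{L,N}$.

### 2.4. Asymptotic consistency

Lemma B.1 identifies each $\hat H_N$ isometrically with a subspace of $H$. Operators on a subspace are extended by zero on its orthogonal complement. Means, probabilities, and matrix representations are unaffected by this identification.

We treat three limits together. The subscript $\alpha$ marks the approximating system and the subscript $\circ$ marks its target.

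| Regime | Limit | $\alpha$ | $\circ$ | Basis |
|---|---|---|---|---|
| I | $L\to\infty$ | $L$ | exact system | any orthonormal basis of $H$ |
| II | $N\to\infty$, $L$ fixed | $L,N$ | $L$ | aligned, with $\lambda_{L-1}\neq0$ |
| III | $L,N\to\infty$, $L\le N$ | $L,N$ | exact system | leading, with $K$ injective |

In regime I, the bounded operator $A$, the density operator $\rho$, the forecast times, and the measurable likelihoods are arbitrary. In regimes II and III, Assumption A.1 is in force, $A$ and $\rho$ are admissible, and forecast times are multiples of $\Delta t$. The conclusions in these two regimes hold for $\mu$-almost every $x_0$.

**Theorem 2.1.** *Fix a run and one of the three regimes. In regime II, suppose that $\Pi_L\rho\Pi_L\neq0$. Then the following hold.*

*(a) $A_\alpha\to A_\circ$ and $(U^t)_\alpha A_\alpha(U^{-t})_\alpha\to(U^t)_\circ A_\circ(U^{-t})_\circ$ strongly, for each forecast time $t$.*

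*(b) $W_\alpha\rho_\alpha W_\alpha^*\to W_\circ\rho_\circ W_\circ^*$ in trace norm. If the limit is nonzero, then $\rho_\alpha^W$ is eventually defined and converges to $\rho_\circ^W$ in trace norm. With or without this normalization, the traces against $A_\alpha$ converge to the corresponding trace against $A_\circ$.*

*(c) Suppose that the $A_\alpha$ are self-adjoint. Let $E_\alpha$ and $E_\circ$ be the spectral measures of $A_\alpha$ on $H_\alpha$ and of $A_\circ$ on $H_\circ$. Every point of the spectrum of $A_\circ$ is a limit of eigenvalues of $A_\alpha$. If $S\subseteq\mathbb R$ is Borel and $E_\circ(\partial S)=0$, then $E_\alpha(S)\to E_\circ(S)$ strongly. Whenever $\rho_\circ^W$ is defined, we also have*
$$
\operatorname{tr}\big(\rho^W_\alpha E_\alpha(S)\big)\to\operatorname{tr}\big(\rho^W_\circ E_\circ(S)\big).
$$

*(d) In regime II, the $L\times L$ matrices of all these operators in the bases $\{\phi_{l,N}\}$ converge to the matrices of their limits in the basis $\{\phi_l\}$.*

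*Proof.* See Appendix B.5. ∎

Suppose that $K$ is injective, as the iterated limit in [1] requires, and that $\rho^W$ is defined. Regimes II and I then give

$$
\lim_{L\to\infty}\lim_{N\to\infty}\operatorname{tr}(\rho^W_{L,N}A_{L,N})=\lim_{L\to\infty}\operatorname{tr}(\rho^W_LA_L)=\operatorname{tr}(\rho^WA). \tag{2.4}
$$

In the setting of (2.2), the right-hand side is the Bayesian forecast.

The empty run gives the results of [1, §§B.4–B.7] on operators, states, and spectral measures. A single forecast step gives channel consistency [1, §B.9]. A single analysis step gives the proposition on conditioning in [1, §B.10].

## 3. Circle rotation

At a repeated eigenvalue, alignment requires rotating eigenvectors of $K_N$ whose eigenvalues are close but may be distinct. The convention that follows the kernel theorem in [1, §B.1] allows such rotations. That theorem itself is worded in terms of exact eigenvectors. The following example shows that it must be read with the rotations, as in Theorem B.4.

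Take $X=\mathbb R/2\pi\mathbb Z$, $\Phi^t(x)=x+t$, $\Delta t=1$, and $k_N=k=\cos(x-x')$. Then $1/2$ is a double eigenvalue of $K$. The sample is symmetric about $c_N=x_0+(N-1)/2$, so $\cos(x-c_N)$ and $\sin(x-c_N)$ are orthogonal in $\hat H_N$. By the addition formula they are, for $N\ge2$, eigenvectors of $K_N$ with the distinct eigenvalues

$$
\frac12\pm\frac{\sin N}{2N\sin1}.
$$

The real unit eigenvectors for these eigenvalues thus have representatives $(\sqrt2+o(1))\cos(x-\theta_N)$, with $\theta_N\in c_N+\frac\pi2\mathbb Z$. Since $c_{N+1}-c_N=1/2$, no sequence of them converges.

With a leading basis and $L=1$, the forecast mean of $\cos2x$ has modulus $\frac12|\cos(2x_0+N-1)|+o(1)$, which has no limit. So regime II needs alignment or a spectral gap, whereas regime III needs neither.

## 4. Concluding remarks

Once the empirical spaces lie in $H$, the data-driven filter is a compression of strongly convergent operators. The basis enters only through convergence of its projections, so any other family of projections tending strongly to the identity is also consistent. Like the result of [1], Theorem 2.1 is qualitative: it gives no rates and no uniformity in the length of the run.

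## Appendix A. Assumptions

**Assumption A.1.**

(a) $\Phi^t$ is a continuous flow on a compact metrizable space $X$. The invariant Borel probability measure $\mu$ is ergodic for $\Phi^{\Delta t}$.

(b) The kernels $k_N$ and $k$ are real, continuous, and symmetric, and $k_N\to k$ uniformly.

(c) For each assimilated observation $y$, the functions $e_N=\psi_N(y,h(\cdot))$ are continuous, take values in $[0,1]$, and converge uniformly to $e=\psi(y,h(\cdot))$.

Part (c) is the form in which [1, §B.10] uses convergence of the observation kernels. For $y\in h(X)$ it follows from the uniform convergence of the pullback kernels assumed there.

By the ergodic theorem and separability of $C(X)$, almost every $x_0$ satisfies

$$
\int_Xg\,d\mu_N\to\int_Xg\,d\mu\qquad\text{for all }g\in C(X). \tag{A.1}
$$

We fix such an $x_0$. As in [1], we set aside the trivial case where $\mu$ is concentrated at a fixed point. Then $\mu$ has no atoms: the orbit of an atom would be finite and connected, hence a fixed point, and would have full mass by ergodicity. Consequently $H$ is infinite-dimensional. The $x_n$ are distinct, since otherwise (A.1) would make $\mu$ finitely supported. Thus $\dim\hat H_N=N$.

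The next definition covers the classes of operators and states used in [1, §§B.4–B.5].

**Definition A.2.** A bounded operator $A$ on $H$, together with operators $\hat A_N$ on $\hat H_N$, is *admissible* if $\sup_N\|\hat A_N\|<\infty$ and, for each $g\in C(X)$, there is $g'\in C(X)$ with

$$
A\iota g=\iota g',\qquad\|\hat A_N\iota_Ng-\iota_Ng'\|\to0.
$$

A density operator is *admissible* if $\rho=\sum_jr_j\langle\iota\xi_j,\cdot\rangle\iota\xi_j$, where the $r_j\ge0$ are summable and the $\xi_j\in C(X)$ are uniformly bounded. Its empirical version is $\hat\sigma_N=\sum_jr_j\langle\iota_N\xi_j,\cdot\rangle\iota_N\xi_j$.

All operators used by the filter are admissible.

- If $f_N\to f$ in $C(X)$, then $\pi f$ is admissible with $\hat A_N$ equal to multiplication by $\iota_Nf_N$; take $g'=fg$. This covers continuous forecast observables, $e$, and $\sqrt e$.
- The operator $U^{q\Delta t}$ is admissible with $\hat A_N=\hat U_N^q$; take $g'=g\circ\Phi^{q\Delta t}$. The two sampled vectors differ in at most $|q|$ entries, so their distance is at most $2\|g\|_\infty\sqrt{|q|/N}$.

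As in [1], one may replace $X$ by a compact forward-invariant set containing $\operatorname{supp}\mu$. In that case take $x_0\in\operatorname{supp}\mu$, and extend $g\circ\Phi^{q\Delta t}$ continuously from $\operatorname{supp}\mu$.

## Appendix B. Finite-dimensional approximation

### B.1. Embedding the empirical Hilbert spaces

**Lemma B.1.** *There are linear isometries $J_N:\hat H_N\to H$, taking real functions to real functions, such that $J_N\iota_Ng\to\iota g$ for every $g\in C(X)$.*

*Proof.* Since $C(X)$ is separable and has dense image in $H$, there are real continuous functions $g_0,g_1,\dots$ forming an orthonormal basis of $H$. Apply Gram–Schmidt to $\iota_Ng_0,\dots,\iota_Ng_{N-1}$ in $\hat H_N$. Whenever a residual vanishes, use any real unit vector orthogonal to the preceding ones. This gives an orthonormal basis $u_{0,N},\dots,u_{N-1,N}$, and we set $J_Nu_{j,N}=\iota g_j$.

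For fixed $j$, the Gram matrix of $\iota_Ng_0,\dots,\iota_Ng_j$ tends to the identity by (A.1). Near the identity, the Gram–Schmidt coefficients depend continuously on the Gram matrix. Hence $\|u_{j,N}-\iota_Ng_j\|\to0$. This proves the claim for each $g_j$, and so for each finite linear combination $s$ of them.

For general $g\in C(X)$, (A.1) now gives

$$
\limsup_N\|J_N\iota_Ng-\iota g\|\le\lim_N\|\iota_N(g-s)\|+\|\iota(g-s)\|=2\|\iota(g-s)\|.
$$

The right-hand side can be made arbitrarily small. ∎

From now on we identify $\hat H_N$ with its image and omit $J_N$. Thus

$$
\iota_Ng\to\iota g\quad\text{in }H,\qquad\text{for all }g\in C(X). \tag{B.1}
$$

### B.2. Approximation of operators, states, and kernels

**Lemma B.2.** *As $N\to\infty$, the following hold.*

*(a) $\hat A_N\to A$ strongly, for admissible $A$.*

*(b) $\hat\sigma_N\to\rho$ in trace norm, for admissible $\rho$.*

*(c) $K_N\to K$ in operator norm on $H$, and $G_N\to G$ in operator norm from $H$ to $C(X)$.*

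*Proof.* (a) For $g\in C(X)$, admissibility and (B.1) give

$$
\hat A_N\iota g=\hat A_N\iota_Ng+o(1)=\iota_Ng'+o(1)\to A\iota g.
$$

The vectors $\iota g$ are dense, and the $\hat A_N$ are uniformly bounded.

(b) A rank-one operator $\langle v,\cdot\rangle w$ has trace norm $\|v\|\|w\|$. With $b=\sup_j\|\xi_j\|_\infty$, it follows that

$$
\|\hat\sigma_N-\rho\|_1\le2b\sum_jr_j\|\iota_N\xi_j-\iota\xi_j\|.
$$

This tends to zero by (B.1) and dominated convergence.

(c) For real $\kappa\in C(X\times X)$ and $v\in H$, put $(G_N^\kappa v)(x)=\langle\iota_N\kappa(x,\cdot),v\rangle$ and $K_N^\kappa=\iota_NG_N^\kappa$. Define $G^\kappa$ and $K^\kappa$ in the same way using $\iota$. All four operators are linear in $\kappa$ and have norm at most $\|\kappa\|_\infty$.

If $\kappa(x,x')=f(x)g(x')$, then

$$
G_N^\kappa=\langle\iota_Ng,\cdot\rangle f,\qquad K_N^\kappa=\langle\iota_Ng,\cdot\rangle\iota_Nf,
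$$

and these converge in norm to $G^\kappa$ and $K^\kappa$ by (B.1). Finite sums of such products are uniformly dense by the Stone–Weierstrass theorem, so the convergence holds for $\kappa=k$. Replacing $k$ by $k_N$ changes the operators by at most $\|k_N-k\|_\infty$. ∎

### B.3. Strong limits and spectral approximation

**Lemma B.3.** *Let $B_n\to B$ strongly, where these are bounded operators on a Hilbert space.*

*(a) If $C_n\to C$ strongly, then $B_nC_n\to BC$ strongly.*

*(b) If $\sigma_n\to\sigma$ in trace norm, then $B_n\sigma_n\to B\sigma$ and $B_n\sigma_nB_n^*\to B\sigma B^*$ in trace norm.*

*(c) If the $B_n$ are self-adjoint and $\zeta:\mathbb R\to\mathbb R$ is continuous, then $\zeta(B_n)\to\zeta(B)$ strongly.*

*(d) Suppose that the $B_n$ are self-adjoint and $B_n=P_nB_nP_n$, where $P_n\to P$ strongly are orthogonal projections. Take spectra and spectral measures $E_n,E$ on the ranges of $P_n,P$. Then $\operatorname{dist}(z,\operatorname{spec}B_n)\to0$ for every $z\in\operatorname{spec}B$. Moreover, $E_n(S)\to E(S)$ strongly for every Borel set $S$ with $E(\partial S)=0$.*

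Part (d) with $P_n=I$ contains the spectral approximation theorem of [1, §B.6].

*Proof.* The uniform boundedness principle gives $\sup_n\|B_n\|<\infty$.

(a) Write $B_nC_n-BC=B_n(C_n-C)+(B_n-B)C$.

(b) By the uniform bound we may replace $\sigma_n$ by $\sigma$, and then $\sigma$ by a finite-rank approximation. By linearity, take $\sigma=\langle v,\cdot\rangle w$. The two products are then $\langle v,\cdot\rangle B_nw$ and $\langle B_nv,\cdot\rangle B_nw$, which converge in trace norm.

(c) Part (a) handles polynomials. Approximate $\zeta$ uniformly by polynomials on a compact interval containing all the spectra.

(d) Let $\xi\in\operatorname{ran}P$ be a unit vector. Then

$$
\operatorname{dist}(z,\operatorname{spec}B_n)\,\|P_n\xi\|\le\|(B_n-z)P_n\xi\|\to\|(B-z)\xi\|.
$$

For $z\in\operatorname{spec}B$, the last quantity can be made arbitrarily small by the choice of $\xi$. This proves the first claim.

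For the second, $E_n(S)=\chi_S(B_n)P_n$ and $P_n\to P$, so it suffices to show that $\chi_S(B_n)\xi\to\chi_S(B)\xi$ for $\xi\in\operatorname{ran}P$. Put $\zeta_m=\max\{0,1-m\operatorname{dist}(\cdot,\partial S)\}$. The function $(1-\zeta_m)\chi_S$ is continuous and differs from $\chi_S$ by at most $\zeta_m$. Applying (c) to this function and to $\zeta_m$ gives

$$
\limsup_n\|\chi_S(B_n)\xi-\chi_S(B)\xi\|\le2\|\zeta_m(B)\xi\|.
$$

As $m\to\infty$, the right-hand side tends to $2\|E(\partial S)\xi\|=0$. ∎

### B.4. Kernel eigenfunctions

This subsection supplies the aligned bases for regime II. It is not used in the other two regimes.

**Theorem B.4.** *(a) For every $l$, $\lambda_{l,N}\to\lambda_l$, provided that eigenvalues whose limits have equal modulus and opposite signs are suitably ordered.*

*(b) Let $\lambda\ne0$ be an eigenvalue of $K$. For large $N$, the span of the eigenvectors of $K_N$ whose eigenvalues tend to $\lambda$ has a real orthonormal basis $\{\phi_{l,N}:\lambda_l=\lambda\}$ whose continuous representatives converge uniformly to the $\varphi_l$. In particular, $\phi_{l,N}$ is an eigenvector of $K_N$ when $\lambda$ is simple.*

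*Proof.* (a) For a compact self-adjoint operator $T$, let $\lambda_j^+(T)$ be its $j$th largest positive eigenvalue, counted with multiplicity, or zero if there is none. The min–max principle gives Weyl's inequality,

$$
|\lambda_j^+(T)-\lambda_j^+(T')|\le\|T-T'\|.
$$

Apply this to $K_N,K$ and to $-K_N,-K$. By Lemma B.2(c), the lists of positive and of negative eigenvalues both converge, uniformly in $j$. Merging the two lists gives (a).

(b) Choose a compact interval $S$ that has $\lambda$ in its interior and contains no other point of $\operatorname{spec}K$. By the uniform convergence in (a), the span in question is $\operatorname{ran}\chi_S(K_N)$ for large $N$, and its dimension is the multiplicity of $\lambda$.

Lemma B.3(d) gives $\chi_S(K_N)\phi_l\to\phi_l$ whenever $\lambda_l=\lambda$. Applying Gram–Schmidt to these real vectors yields an orthonormal basis of the span with $\phi_{l,N}\to\phi_l$ in $H$. On the span, the norm of $K_N^{-1}-\lambda^{-1}$ tends to zero. Hence $K_N^{-1}\phi_{l,N}\to\phi_l/\lambda$, and Lemma B.2(c) gives

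$$
G_NK_N^{-1}\phi_{l,N}\to G\phi_l/\lambda=\varphi_l\qquad\text{in }C(X).\qquad∎
$$

The spans belonging to distinct eigenvalues are orthogonal for large $N$. The vectors $\phi_{l,N}$ with $l<L$ therefore form an aligned basis whenever $\lambda_{L-1}\neq0$. If $|\lambda_{L-1}|>|\lambda_L|$, each of the spans involved is used in full, so together they make up the span of the leading $L$ eigenvectors.

### B.5. Proof of Theorem 2.1

We argue along an arbitrary sequence of indices $\alpha$ in the given regime. Put $\Pi_\circ=\Pi_L$ in regime II and $\Pi_\circ=I$ otherwise.

*Projections.* We first show that $\Pi_\alpha\to\Pi_\circ$ strongly.

In regime I, this is completeness of the basis.

In regime II, alignment and (B.1) give $\phi_{l,N}\to\phi_l$ in $H$. Hence $\Pi_{L,N}=\sum_{l<L}\langle\phi_{l,N},\cdot\rangle\phi_{l,N}\to\Pi_L$.

In regime III, we have

$$
(L+1)\lambda_{L,N}^2\le\operatorname{tr}K_N^2=N^{-2}\sum_{i,j<N}k_N(x_i,x_j)^2\le\|k_N\|_\infty^2.
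$$

Since $\|(I-\Pi_{L,N})K_N\|=|\lambda_{L,N}|$, Lemma B.2(c) yields

$$
\|(I-\Pi_{L,N})K\|\le\|K-K_N\|+\frac{\|k_N\|_\infty}{\sqrt{L+1}}\to0. \tag{B.2}
$$

An injective self-adjoint operator has dense range. Hence $\Pi_{L,N}\to I$ strongly.

*Operators.* Before compression, the operators converge strongly by Lemma B.2(a); in regime I they are constant. By Lemma B.3(a), their compressions and all finite products of compressions converge strongly. This proves (a). Lemma B.3(c), with $\zeta(s)=\sqrt{\max\{s,0\}}$, also gives $\sqrt{(\pi e)_\alpha}\to\sqrt{(\pi e)_\circ}$. Thus $W_\alpha\to W_\circ$ strongly for either version of the analysis step.

*States.* Before compression, the initial states converge in trace norm by Lemma B.2(b); in regime I they are constant. Conjugating by $\Pi_\alpha$ and normalizing gives $\rho_\alpha\to\rho_\circ$ in trace norm, by Lemma B.3(b) and continuity of the trace. The same lemma lets us conjugate by $W_\alpha$, normalize if the limit is nonzero, and multiply by $A_\alpha$. Taking traces proves (b).

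*Spectral measures.* Lemma B.3(d), applied to $A_\alpha$ and $\Pi_\alpha$, gives the spectral assertions in (c). Lemma B.3(b), applied to $E_\alpha(S)$ and $\rho_\alpha^W$, gives convergence of the probabilities.

*Matrices.* In regime II, each operator above converges strongly, say $B_N\to B$, and $\phi_{l,N}\to\phi_l$. Therefore $\langle\phi_{i,N},B_N\phi_{j,N}\rangle\to\langle\phi_i,B\phi_j\rangle$, which is (d). ∎
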